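# Approximating Stackelberg and Nash Equilibrium Payoffs of Nonzero-Sum Semi-Markov Games in Polynomial Time for Fixed Numbers of Players and Actions

Claude

*Autonomous unpublished manuscript*

***Abstract*—A game between a flow-tracking defender and an advanced persistent threat has no deadline and is scored by reward per unit time. Sahabandu et al. studied the zero-sum case with one attacker and asked about nonzero-sum rewards and several attackers. We give an approximation algorithm for both extensions. It applies to every finite semi-Markov game with observed states, observed past actions and history-dependent policies, without any discounting, stopping or recurrence assumption. Given ε, it lists payoff vectors of ε-equilibria, and the list approximates the payoff of every δ-equilibrium. For fixed numbers of players and actions, δ is polynomial in ε and the running time is polynomial in 1/ε and the binary length of the game. The result covers Nash equilibria and Stackelberg equilibria with ties broken for the leader. The closest earlier algorithm requires a stopping game and takes exponential time. For one attacker who uses pure policies, only the defender's number of actions must be fixed. In that case a randomized polynomial-time algorithm also constructs the policies, apart from a zero-sum punishment policy.**

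***Index Terms*—Nonzero-sum semi-Markov games, Stackelberg equilibrium, Limiting average payoff, Approximation algorithms, Advanced Persistent Threats**

## I. Introduction

An advanced persistent threat (APT) works its way through a computer system over a long period and starts again when it is expelled. A defender using dynamic information flow tracking (DIFT) can inspect suspicious flows, but each inspection costs time and resources. Sahabandu et al. [1] described this conflict as a zero-sum Stackelberg semi-Markov game with limiting average payoffs. They closed with two problems: allow nonzero-sum rewards, and allow several attackers.

Both extensions change the nature of the game. When interests are not exactly opposed, the defender can shape an attacker's conduct through promises and threats, so stationary policies no longer suffice [3]. The standard remedy adds the promised payoffs to the state and rounds them to a grid. Rounding errors accumulate at every step, so the grid must become finer as the horizon grows. Even a game that stops almost surely can last exponentially long, and a limiting average game has no horizon at all.

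We remove this dependence on the horizon. The method rests on four observations.

1) An equilibrium can be encoded by a bounded martingale of promises, whose total variance is bounded however long the game lasts.
2) The permitted increments of this martingale do not depend on its position, except through inequalities that tolerate a small shift.
3) It is therefore enough to impose conservation of probability on polynomially many Fourier modes of the promise. Smoothing with a trigonometric polynomial then enforces it on all modes.
4) Incentives hold move by move, so the selection of moves can be derandomized. The players need no mediator or shared coin.

Our contributions are the following.

- For fixed numbers of players and actions, we approximate the set of equilibrium payoffs in time polynomial in the input length and $1/\varepsilon$ (Theorem VI.5). Each output is an $\varepsilon$-equilibrium payoff, and the comparison is with all $\delta$-equilibria, where $\delta$ is polynomial in $\varepsilon$.
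- Under the same restriction, we approximate in polynomial time the payoff to which independently randomizing opponents can hold a player (Theorem VI.1). This step builds on a search theorem of Asadi et al. [9].
- For one attacker with pure policies and a defender with a fixed number of actions, as in [1], we construct the policies in randomized polynomial time, apart from a zero-sum punishment policy.

Section II reviews related work and Section III collects preliminaries. Sections IV and V define the game and the solution concept. Section VI presents the algorithm, Section VII gives applications, and Section VIII concludes. The longer proofs are in the Appendix.

## II. Related Work

Stationary Nash equilibria of a nonzero-sum DIFT game on acyclic graphs are studied in [2]. Letchford et al. [3] established hardness results for commitment in stochastic games and showed the value of memory. Approximation schemes for commitment on finite game trees are given in [4], and algorithms for turn-taking games with correlation in [5]. A dynamic programming theory for leader-follower games is developed in [6].

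Deciding whether a Nash equilibrium meets given payoff constraints is undecidable, already for ten players [7]. The closest work to ours is by Brice, Henzinger and Thejaswini [8]. They solve an approximate version for concurrent games that stop almost surely under every profile. Their algorithm allows any number of players and actions, but its grid is exponentially fine even when these numbers are fixed. For fixed numbers, we remove the stopping assumption and obtain time polynomial in the input length and $1/\varepsilon$.

Asadi, Chatterjee, Ibsen-Jensen and Totzke [9] recently approximated the values of two-player zero-sum limiting average games in polynomial time, extending a search method due to OpenAI. We use their search theorem and their rounding construction to compute threat values. Existence of equilibria is a separate question [11], [12], and our results do not depend on it.

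Several other ingredients have precedents. Promised payoffs are classical [13], best-deviation payoffs are tracked in [8], and Solan [14] describes correlated equilibria through threat values. Smoothing over shifted copies of a control problem follows Krylov [15]. Moment constraints on occupation measures appear in [16]. The principle that a rare failure can be blamed on the right player is due to Alon et al. [17]. The main new steps are the horizon-free rounding of an equilibrium and its compression into a Fourier linear program of polynomial size.

## III. Preliminaries

We write $\|\cdot\|$ for the maximum norm and $|\cdot|$ for the Euclidean norm of a vector.

### A. Attacker and defender models

In [1], a state records the position of a tagged flow in an information flow graph and the stage of the attack. The defender either inspects the flow or lets it pass. The attacker, who uses a pure policy, either selects an outgoing edge or quits. False negatives make the transitions random, and every operation takes time. Our results do not use the particular form of these transitions.

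### B. End components

Consider a finite Markov decision process (MDP), in which some states may have no action. An *end component* is a nonempty set of state-action pairs that is closed under transitions and induces a strongly connected graph. A *circulation* on it is a nonzero, nonnegative weighting of its pairs that conserves flow at every state.

The following facts are standard [18]. Maximal end components have disjoint state sets and can be found in polynomial time. Under any control, the pairs used infinitely often almost surely form an end component, and every limit point of the empirical frequencies is a circulation on it.

**Lemma III.1.** *Suppose the MDP has $n$ states and all positive transition probabilities are at least $p_0$. Let $H=np_0^{-n}$.*

1) *Inside an end component, any state can be reached from any other in expected time at most $H$.*
2) *Under any control, pairs that lie in no end component are used at most $H$ times in expectation.*

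*Proof:* Following shortest paths reaches the target within $n$ steps with probability at least $p_0^n$. This proves 1).

For 2), contract each maximal end component to a node and keep only the pairs outside end components. The result has no end component. Hence its nodes can be ordered so that every pair leads to an earlier node with positive probability. Indeed, if the ordering could not be continued, every remaining node would have an action staying among the remaining nodes, and these would contain an end component. From any history, with probability at least $p_0^n$, each of the next $n$ uses that occurs descends in the order. Fewer than $n$ further uses can then occur. □

### C. Two results on values

For an array $U$ indexed by action profiles, let

$$\operatorname{mm}_iU=\min_{x_{-i}}\max_{a_i}\sum_{a_{-i}}x_{-i}(a_{-i})\,U(a_i,a_{-i}),$$

where $x_{-i}$ ranges over *product* distributions. This operator is monotone, is positively homogeneous, and commutes with adding a constant.

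**Proposition III.2** (Neyman [10])**.** *In a finite multiplayer stochastic game, let $w^\lambda$ solve $w(s)=\operatorname{mm}_i[\lambda r_i(s,\cdot)+(1-\lambda)\sum_{s'}p(s'|s,\cdot)w(s')]$. As $\lambda\downarrow0$, $w^\lambda(s)$ converges to $\inf_{\sigma_{-i}}\sup_{\sigma_i}\mathbb E_{s,\sigma}[\limsup_T\frac1T\sum_{t<T}r_i(s_t,a_t)]$.*

An integer is *$(J,K)$-sparse* if it is a sum of at most $K$ terms $\pm2^c$ with $0\le c\le J$. It is stored as a list of signs and binary exponents. Such lists can be added, multiplied and compared in polynomial time.

**Proposition III.3** ([9, Theorem 2.5])**.** *Let $F:\mathbb Z^n\to\{-1,1\}^n$ be given by an oracle. Call $(e,y)\in\{-1,1\}\times\mathbb Z^n$ consistent if, for all $z$ and $s$,*

$$e(y_s-z_s)=\max_{s'}e(y_{s'}-z_{s'})\ge0\quad\text{implies}\quad F_s(z)=e.$$

*There is a deterministic algorithm that returns $z\in\mathbb Z^n$ with $e(y-z)\le0$ for every consistent $(e,y)$ whose entries $y_s$ are $(J,K)$-sparse. Its queries and output are lists of signed powers of two. Its running time, excluding the oracle, is polynomial in $n$, $K$ and $\log(J+2)$.*

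## IV. Problem Formulation

### A. Players, states and actions

The game $\Gamma$ has a defender, player $0$, and $k\ge1$ attackers $1,\dots,k$. Put $d=k+1$. There is a finite state set $\mathcal S$ with initial state $s_0$. At state $s$, the players simultaneously choose actions $a_i$ from finite sets $\mathcal A_i(s)$. The profile $a$ yields rewards $r_i(s,a)$, takes sojourn time $\tau(s,a)>0$, and leads to $s'$ with probability $p(s'|s,a)$. We call $(a,s')$ the *outcome* of the step.

All data are rational, with total binary length $L$. We normalize reward rates so that $0\le r_i\le\tau$. Rewards and times that also depend on $s'$ can be replaced by their conditional means. By the strong law for martingales, this almost surely preserves the payoffs defined below.

### B. Policies and information structure

A history $h_t$ lists the states up to time $t$ and the earlier action profiles, and all players observe it. A policy $\sigma_i$ maps histories to mixed actions. Players randomize independently. We treat two cases together.

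- In the *general case*, all policies are allowed and $q=\max_s\prod_i|\mathcal A_i(s)|$.
- In the *pure-attacker case*, $k=1$, the attacker's equilibrium policy must be pure, and $q=\max_s|\mathcal A_0(s)|$. Every mixed profile prescribed below is then understood to give the attacker a pure action.

In both cases a prescribed mixed profile is supported on at most $q$ action profiles.

We may assume that each $(s,a)$ has at most two successors. To arrange this, replace every transition by the same number of binary chance steps, with one path for each original successor, and divide its reward and time equally among those steps. Policies and payoffs are unchanged, and $L$ grows polynomially. Let $n=|\mathcal S|$ after this change.

## V. Solution Concept

### A. Limiting average payoffs

For a play, define

$$\underline g_i=\liminf_{T\to\infty}\frac{\sum_{t<T}r_i(s_t,a_t)}{\sum_{t<T}\tau(s_t,a_t)},$$

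and let $\overline g_i$ be the corresponding upper limit. Neither depends on a finite prefix of the play. The *threat value* of attacker $i$ is

$$v_i(s)=\inf_{\sigma_{-i}}\sup_{\sigma_i}\mathbb E_{s,\sigma}[\overline g_i].$$

### B. Stackelberg equilibrium

The defender commits to a policy, and the attackers play an approximate Nash equilibrium among themselves. We score obedience by the lower limit and deviations by the upper limit, so that no incentive relies on oscillating averages.

**Definition V.1.** *The set $\mathcal E_\varepsilon$ of $\varepsilon$-equilibrium payoffs consists of the vectors $u\in[0,1]^d$ for which some profile $\sigma$ satisfies*

1) *$|\mathbb E_\sigma[\underline g_i]-u_i|\le\varepsilon$ for every player $i$;*
2) *$\mathbb E_{\sigma_i',\sigma_{-i}}[\overline g_i]\le u_i+\varepsilon$ for every attacker $i$ and every policy $\sigma'_i$.*

*The Stackelberg value at tolerance $\varepsilon$ is $U^*_\varepsilon=\sup\{u_0:u\in\mathcal E_\varepsilon\}$, with $\sup\emptyset=-\infty$.*

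Thus ties are broken in the defender's favor. If the defender has only one action, $\mathcal E_\varepsilon$ describes the approximate Nash equilibrium payoffs of an arbitrary $k$-player game.

## VI. An Algorithm to Approximate Equilibrium Payoffs

Fix a rational $\varepsilon\in(0,1)$. Let $\lfloor y\rfloor_2$ be the largest power of two not exceeding $y$, and set

$$\alpha=\Big\lfloor\frac{\varepsilon}{20}\Big\rfloor_2,\quad \eta=\frac19\Big(\frac\alpha d\Big)^{d+1},\quad \delta=\Big(\frac{\varepsilon}{100d}\Big)^{d+2},\quad \gamma=\Big\lfloor\frac{\eta\alpha^2}{10qd^2}\Big\rfloor_2. \tag{1}$$

Payoff errors will be measured in units of $\alpha$ and failure probabilities in units of $\eta$. Note that $4d\delta\le\eta\alpha$.

**Theorem VI.1.** *For fixed $k$ and $q$, one can compute $\hat v_i(s)\in[0,1]$ with $|\hat v_i(s)-v_i(s)|\le\alpha$, for all attackers and states, in time polynomial in $L$ and $1/\alpha$.*

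The proof is in the Appendix.

### A. Promises and moves

A *promise* is a vector $b\in\mathbb R^d$. A product $x$ of mixed actions at $s$ induces a law on outcomes. Let $W$ assign a vector in $\mathbb R^d$ to each outcome of positive probability, and define

$$(\Pi_xW)_0=W_0-\mathbb E_x[W_0],\qquad(\Pi_xW)_i=W_i-\mathbb E_x[W_i\mid a_i]\quad(i\ge1).$$

In each coordinate $\Pi_x$ is an orthogonal projection in $L^2$. Also $\|\Pi_xW\|\le2\|W\|$. For an attacker $i$, put

$$\ell_i(s,x)=\max\Big\{\hat v_i(s),\ \max_{a_i\in\mathcal A_i(s)}\mathbb E_{a_i,x_{-i}}[\hat v_i(s')]\Big\}.$$

**Definition VI.2.** *A move at $s$ is a pair $m=(x,\Delta)$ with $\Pi_x\Delta=\Delta$ and $\|\Delta\|\le2$. It prescribes $x$ and changes the promise from $b$ to $b+\Delta(a,s')$. The triple $(s,b,m)$ is $\beta$-admissible if $b\in[-\beta,1+\beta]^d$ and, for every attacker $i$ and every outcome of positive probability,*

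$$\ell_i(s,x)\le b_i+\beta,\qquad\hat v_i(s')\le b_i+\Delta_i(a,s')+\beta.$$

An attacker who stays within the support of $x_i$ cannot change his expected promise. An attacker who leaves it can be held to approximately that promise.

A *grid profile* is one in which every player's probabilities are multiples of $\gamma$. Its possible outcomes have probability at least $p_0=\gamma^dp_{\min}$, where $p_{\min}$ is the least positive transition probability of $\Gamma$. Let $H=np_0^{-n}$.

Let $\mathcal M(b,\beta)$ be the MDP on $\mathcal S$ whose actions are the grid profiles with $\ell_i(s,x)\le b_i+\beta$ for all attackers. The *rate* of a circulation $y$ is the vector with entries $\sum y(s,x)r_i(s,x)/\sum y(s,x)\tau(s,x)$, where $r_i$ and $\tau$ are extended by expectation.

**Definition VI.3.** *A pair $(s,b)$ is $\beta$-terminal if $s$ lies in an end component of $\mathcal M(b,\beta)$ that carries a circulation with rate within $\beta$ of $b$.*

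This can be tested by one linear program on the maximal end component containing $s$. Shifting $b$ by at most $\alpha$ increases the slack $\beta$ needed in either definition by at most $\alpha$.

### B. A finite catalog of moves

For an integer $N\ge1$, set

$$\zeta=\frac{\eta}{2n(2N+1)^d},\quad\kappa=\Big\lfloor\frac{\zeta}{36d(dN)^3}\Big\rfloor_2,\quad T=\frac{100dH^2}{\kappa^2},\quad\kappa'=\Big\lfloor\frac{\zeta}{8dNT}\Big\rfloor_2. \tag{2}$$

Choose the least $N$ such that

$$e_N:=d(2N+1)e^{-N\alpha^2/7}\le\frac{\zeta}{16T}. \tag{3}$$

Since $\log(T/\zeta)=O(n\log(1/p_0)+d\log(2N)+\log(n/\eta))$, this $N$ is polynomial in $L$ and $1/\varepsilon$. All numbers in Eq. (2) have polynomial binary length.

Let $\mathbb F=\{j2^c:j,c\in\mathbb Z,\ |j|\le2/\gamma\}$. Every real number can be rounded toward zero into $\mathbb F$ with relative error at most $\gamma$. Consider the moves $(x,\Delta)$ in which $x$ is a grid profile and $\Delta=\Pi_xW$ for an array $W$ with entries in $\mathbb F$.

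- Such a move is *rounded* if $\|W\|\le2\|\Delta\|\le3$.
- Such a move belongs to the *catalog* if the nonzero entries of $W$ have absolute value in $[\kappa',3]$.

An array $W$ has at most $2qd$ entries. For fixed $k$ and $q$, the catalog therefore has polynomial size.

### C. The Fourier linear program

Regard promises as points of the torus $(\mathbb R/8\mathbb Z)^d$, represented in $[-4,4)^d$. A $10\alpha$-admissible move never wraps around.

Let $G$ be the uniform grid through $0$ with $2N+1$ points on each axis. Let $\Lambda\supseteq G$ be a finer uniform grid that contains all catalog increments. These increments have a common denominator of polynomial length, so we can take $\log|\Lambda|$ to be polynomial.

For $\omega\in\mathbb Z^d$ with $\|\omega\|\le N$, let $\chi_\omega(b)=\exp(\mathrm i\pi\langle\omega,b\rangle/4)$. The *test functions* are $\varphi(s,b)=\mathbf 1\{s=\bar s\}\chi_\omega(b)$, for $\bar s\in\mathcal S$. Define

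$$\mathcal L\varphi(s,b,m)=\mathbb E_x\big[\varphi(s',b+\Delta(a,s'))\big]-\varphi(s,b).$$

As a function of $b$, this is a constant multiple of $\chi_\omega(b)$.

For $u\in[0,1]^d$, the program $\mathrm{LP}(u)$ has the following nonnegative variables, with $z\in G$ throughout:

- occupation weights $\mu(s,z,m)$, for $9\alpha$-admissible triples with $m$ in the catalog;
- stopping weights $\nu(s,z)$;
- initial weights $\iota(z)$, for $\|z-u\|\le2\alpha$.

Its constraints are

$$\sum\mu\le T,\quad\sum\nu\le1,\quad\sum\iota\le1,\quad\sum_{(s,z)\ 9\alpha\text{-terminal}}\nu(s,z)\ge1-4\eta, \tag{4}$$

and, for every test function, $|\operatorname{Re}\mathcal R(\varphi)|\le\zeta$ and $|\operatorname{Im}\mathcal R(\varphi)|\le\zeta$, where

$$\mathcal R(\varphi)=\sum\mu\,\mathcal L\varphi-\sum\nu\,\varphi+\sum_z\iota(z)\varphi(s_0,z). \tag{5}$$

We round the real and imaginary parts of the coefficients in Eq. (5) to rationals, with error at most $\zeta/(4T+8)$. By Eq. (4), this changes each part of $\mathcal R(\varphi)$ by at most $\zeta/4$.

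The next lemma lets us pass between arbitrary promises and the two grids.

**Lemma VI.4.** *For $Z\in\{G,\Lambda\}$ and any promise $b$, let $K_Z(z|b)$ be the distribution on $Z$ proportional to $\prod_i\cos^{2N}(\pi(z_i-b_i)/8)$. Its normalizing constant does not depend on $b$, and:*

1) *$\sum_zK_Z(z|b)\chi_\omega(z)=c_\omega\chi_\omega(b)$ for $\|\omega\|\le N$, with constants $c_\omega\in(0,1]$;*
2) *the points at torus distance greater than $\alpha$ from $b$ have total probability at most $e_N$.*

*Proof:* We have $\cos^{2N}(\pi y/8)=4^{-N}\sum_{|j|\le N}\binom{2N}{N+j}e^{\mathrm i\pi jy/4}$. Each axis of $Z$ has more than $2N$ points. Orthogonality of characters gives the normalization and 1), with $c_\omega=\prod_i\binom{2N}{N+\omega_i}/\binom{2N}N$. For 2), apply $4^{-N}\binom{2N}N\ge1/(2N+1)$ and $\cos^{2N}(\pi\alpha/8)\le e^{-N\alpha^2/7}$ in each coordinate. □

### D. The algorithm and its guarantee

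**Algorithm VI.1** Approximation of the equilibrium payoffs of $\Gamma$

> **Input:** Game $\Gamma$ and tolerance $\varepsilon$
> **Output:** Finite set $\hat{\mathcal E}$ and value $\hat U$
> 1. Compute $\hat v$ by Theorem VI.1.
> 2. Build the catalog and find the $9\alpha$-terminal pairs in $\mathcal S\times G$.
> 3. Let $\hat{\mathcal E}$ be the set of $u\in\delta\mathbb Z^d\cap[0,1]^d$ for which $\mathrm{LP}(u)$ is feasible.
> 4. Let $\hat U=\sup\{u_0:u\in\hat{\mathcal E}\}$.

**Theorem VI.5.** *Fix $k$ and $q$, and let $\delta=(\varepsilon/(100d))^{d+2}$.*

1) *Algorithm VI.1 is deterministic and runs in time polynomial in $L$ and $1/\varepsilon$. Its output satisfies $\hat{\mathcal E}\subseteq\mathcal E_\varepsilon$, and every point of $\mathcal E_\delta$ is within $\delta$ of a point of $\hat{\mathcal E}$. In particular,*
$$U^*_\delta-\delta\le\hat U\le U^*_\varepsilon.$$
2) *In the pure-attacker case, given $u\in\hat{\mathcal E}$, a randomized polynomial-time algorithm produces a program that prescribes both players' behavior, using polynomial time per step and polynomially many bits of memory. Suppose that the defender answers the attacker's first disobedience by switching to a policy that holds him to $v_1+\alpha$. With probability at least $1-\varepsilon$ over the construction, the resulting profile satisfies Definition V.1 for $u$ and $\varepsilon$.*

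The proof uses four lemmas, which are proved in the Appendix. The first two turn an equilibrium into a solution of the linear program.

**Lemma VI.6.** *Let $u\in\mathcal E_{2\delta}$. There are an initial promise $b_0$ with $\|b_0-u\|\le\alpha$, a randomized rule that selects among finitely many $3\alpha$-admissible rounded moves at each step, and a bounded stopping time $\theta$, such that*

$$\Pr[(s_\theta,b_\theta)\text{ is }8\alpha\text{-terminal}]\ge1-3\eta,\qquad\mathbb E\sum_{t<\theta}|b_{t+1}-b_t|^2\le9d.$$

**Lemma VI.7.** *If the conclusion of Lemma VI.6 holds for $u$, then $\mathrm{LP}(u)$ is feasible.*

The other two lemmas go in the reverse direction. A *plan for $u$* starts from a promise $b_0$ with $\|b_0-u\|\le3\alpha$. As a deterministic function of the history, it then makes a $10\alpha$-admissible move, *settles* at a $10\alpha$-terminal pair, or *aborts*. It must settle or abort by time $T'=\lceil T/\eta^2\rceil$.

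**Lemma VI.8.** *If $\mathrm{LP}(u)$ is feasible, some plan for $u$ aborts with probability at most $8\eta$.*

**Lemma VI.9.** *If some plan for $u$ aborts with probability at most $8\eta$, then $u\in\mathcal E_\varepsilon$.*

*Proof of Theorem VI.5:* For fixed $k$ and $q$, the algorithm solves polynomially many linear programs. Each has polynomially many variables and constraints, with coefficients of polynomial length. Together with Theorem VI.1, this gives the running time.

Lemmas VI.8 and VI.9 give $\hat{\mathcal E}\subseteq\mathcal E_\varepsilon$. Conversely, rounding a point of $\mathcal E_\delta$ down to $\delta\mathbb Z^d$ gives a point of $\mathcal E_{2\delta}$. That point belongs to $\hat{\mathcal E}$ by Lemmas VI.6 and VI.7. This proves 1). Part 2) is proved at the end of the Appendix. □

## VII. Applications

The degree of our polynomial grows with $k$ and $q$. The result concerns complexity, and we report no simulations.

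*DIFT games.* The defender of [1] has two actions and the attacker is pure. With past actions observed, both parts of Theorem VI.5 therefore apply to arbitrary nonzero-sum rewards on any information flow graph. The graph may have cycles and unbounded degrees, and the unichain assumption of [1] is not needed. For a fixed number of attackers on a graph of bounded out-degree, part 1) applies with the tuple of their positions and stages as the state.

*Nash equilibria.* Give the defender a single action. Terminal rewards are a special case of limiting average rewards. Hence, for fixed numbers of players and actions and normalized rewards, the approximate constrained existence problem of [8] is solvable in time polynomial in $L$ and $1/\varepsilon$, whether or not the game stops. It suffices to run Algorithm VI.1 with tolerance $\varepsilon/3$ and look for an output within $\delta$ of the constraints.

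*Discounted games.* Discounting can be modeled by random absorption into states that repeat the last reward. The theorem therefore covers discounted stochastic games with normalized payoffs, even when the discount factor is written in binary.

*Limits of the result.* We do not claim to compute $\lim_{\varepsilon\downarrow0}U^*_\varepsilon$ to a prescribed accuracy. Some tolerance in the incentives is unavoidable, because the exact Nash problem is undecidable [7]. A restriction on the actions is also to be expected, because approximating the best equilibrium of a bimatrix game is as hard as finding a planted clique [22].

## VIII. Conclusions

For fixed numbers of players and actions, the equilibrium payoffs of a nonzero-sum semi-Markov game can be approximated in polynomial time, with a polynomial gap between the two tolerances. This addresses both extensions proposed in [1], for history-dependent policies and observed past actions. Two constructive questions remain. We compute threat values but not the policies that enforce them. With several attackers, we also do not know how to evaluate in polynomial time the rule that identifies a deviator.

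## REFERENCES

[1] D. Sahabandu, J. Allen, S. Moothedath, L. Bushnell, W. Lee, and R. Poovendran, "Quickest detection of advanced persistent threats: A semi-Markov game approach," *ACM/IEEE International Conference on Cyber-Physical Systems*, 2020.

[2] D. Sahabandu, S. Moothedath, J. Allen, L. Bushnell, W. Lee, and R. Poovendran, "A reinforcement learning approach for dynamic information flow tracking games for detecting advanced persistent threats," arXiv:2007.00076, 2020.

[3] J. Letchford, L. MacDermed, V. Conitzer, R. Parr, and C. Isbell, "Computing optimal strategies to commit to in stochastic games," *AAAI Conference on Artificial Intelligence*, 2012.

[4] B. Bošanský, S. Brânzei, K. A. Hansen, P. B. Miltersen, and T. B. Sørensen, "Computation of Stackelberg equilibria of finite sequential games," arXiv:1507.07677, 2015.

[5] H. Zhang, Y. Cheng, and V. Conitzer, "Efficiently solving turn-taking stochastic games with extensive-form correlation," arXiv:2412.16934, 2024.

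[6] J. S. Dibangoye, T. Le Marre, O. Sankur, and F. Schwarzentruber, "On dynamic programming theory for leader-follower stochastic games," arXiv:2512.05667, 2025.

[7] M. Ummels and D. Wojtczak, "The complexity of Nash equilibria in stochastic multiplayer games," *Logical Methods in Computer Science*, vol. 7, no. 3, 2011.

[8] L. Brice, T. A. Henzinger, and K. S. Thejaswini, "Algorithms for equilibria in concurrent stopping games," arXiv:2607.24219, 2026.

[9] A. Asadi, K. Chatterjee, R. Ibsen-Jensen, and P. Totzke, "Approximating the values of concurrent stochastic games in polynomial time," arXiv:2612.28612, 2026.

[10] A. Neyman, "Stochastic games: Existence of the minmax," in *Stochastic Games and Applications*, Kluwer, 2003.

[11] N. Vieille, "Two-player stochastic games I, II," *Israel Journal of Mathematics*, vol. 119, 2000.

[12] "Lim-average equilibrium in stochastic games," arXiv:2612.15000, 2026.

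[13] D. Abreu, D. Pearce, and E. Stacchetti, "Toward a theory of discounted repeated games with imperfect monitoring," *Econometrica*, vol. 58, 1990.

[14] E. Solan, "Characterization of correlated equilibria in stochastic games," *International Journal of Game Theory*, vol. 30, 2001.

[15] N. V. Krylov, "On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients," *Probability Theory and Related Fields*, vol. 117, 2000.

[16] K. Helmes, S. Röhl, and R. H. Stockbridge, "Computing moments of the exit time distribution for Markov processes by linear programming," *Operations Research*, vol. 49, 2001.

[17] N. Alon, B. Gunby, X. He, E. Shmaya, and E. Solan, "Identifying the deviator," *Annals of Applied Probability*, vol. 34, 2024.

[18] L. de Alfaro, *Formal Verification of Probabilistic Systems*, Ph.D. thesis, Stanford University, 1997.

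[19] N. Nisan, "Pseudorandom generators for space-bounded computation," *Combinatorica*, vol. 12, 1992.

[20] S. Basu, R. Pollack, and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer, 2006.

[21] H. W. Lenstra, "Integer programming with a fixed number of variables," *Mathematics of Operations Research*, vol. 8, 1983.

[22] E. Hazan and R. Krauthgamer, "How hard is it to approximate the best Nash equilibrium?" *SIAM Journal on Computing*, vol. 40, 2011.

## APPENDIX

### Proof of Theorem VI.1

Fix an attacker $i$, write $\operatorname{mm}=\operatorname{mm}_i$, and put $\alpha'=\alpha/8$. Scale rewards and times together so that all times are integers.

*Step 1: a sufficiently small discount.* For $0<\lambda<1/\max\tau$ and $z\in\mathbb R^n$, define the array

$$U_s(z)(a)=\lambda\tau(s,a)\frac{r_i(s,a)}{\tau(s,a)}+\big(1-\lambda\tau(s,a)\big)\sum_{s'}p(s'|s,a)z_{s'}-z_s.$$

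The map $z\mapsto(z_s+\operatorname{mm}U_s(z))_s$ is a $(1-\lambda)$-contraction of $[0,1]^n$. Let $w^\lambda$ be its fixed point.

Replace each transition by a chain of $\tau$ unit steps, each paying $r_i/\tau$. This gives a finite stochastic game with the same threat values. Its discounted equation is ours with $\lambda\tau$ replaced by $1-(1-\lambda)^\tau$. The two maps differ by $O(\lambda^2)$, so their fixed points differ by $O(\lambda)$. Proposition III.2 gives $w^\lambda\to v_i$.

Consider the set of $\lambda$ for which $\|w^\lambda-w^{\lambda'}\|>\alpha'$ for some $\lambda'\in(0,\lambda)$. By convergence, it is bounded away from zero. It is defined by an $\exists\forall$ formula over the reals of polynomial size and bounded degree. By quantifier elimination [20, Theorem 14.16], it is described by univariate integer polynomials whose degrees and coefficient lengths are at most $2^{\mathrm{poly}(L,\log(1/\alpha))}$. If the set is nonempty, its infimum is a positive root of one of them.

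Cauchy's root bound now gives an integer $M$, of polynomial binary length and depending only on $L$ and $\alpha$, such that $\lambda=2^{-M}$ satisfies $\|w^\lambda-v_i\|\le\alpha'$. Fix this $\lambda$ and write $w=w^\lambda$.

*Step 2: sparse bounds on $w$.* This step adapts [9, Section 4]. Put $\rho=\lfloor\alpha'/(64(n+1))\rfloor_2$ and $g=\lambda\rho$. Let $0=y_0<\dots<y_m=1$ list the distinct elements of $\{0,1\}\cup\{w_s:s\in\mathcal S\}$.

Multiply each gap $y_{j+1}-y_j$ by $1+(j+1)\alpha'/(n+1)$. Truncate the result to its leading $\log_2(1/\rho)+1$ binary digits, and then to a multiple of $g$. Let $Y(y_j)$ be $-2\alpha'$ plus the sum of the first $j$ resulting numbers. Then $y-3\alpha'\le Y(y)\le y-\alpha'$ for every listed $y$.

Put $t_j=1+(j+\frac12)\alpha'/(n+1)$, and let $c\in[1-\rho,1+\rho]$. The first truncation, followed by multiplication by $c$, changes the factor applied to gap $j$ by at most $4\rho$. That factor thus stays in $[t_j,t_{j+1}]$. Summing over gaps gives, for every listed $y$,

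$$c\,\big(Y(y)-Y(y_j)\big)\ge t_j(y-y_j)-2(n+1)g. \tag{6}$$

Let $w^-_s=Y(w_s)$, and suppose $w_s=y_j$. The entry $U_s(w^-)(a)$ is the mean of $X-w^-_s$, where $X$ is as follows. With probability $1-\lambda\tau$ it equals $w^-_{s'}$. Otherwise it lies in $\{0,1\}$ and has mean $r_i/\tau$, and in this case $X\ge Y(X)+\alpha'$. Hence Eq. (6) gives

$$c\,U_s(w^-)(a)\ge t_jU_s(w)(a)+\lambda(1-\rho)\alpha'-2(n+1)g\ge t_jU_s(w)(a)+\lambda\alpha'/2.$$

Write $U^\pm=U\pm\rho|U|$, entry by entry. If $w^-_s-z_s=\max_{s'}(w^-_{s'}-z_{s'})\ge0$, then $U_s(z)\ge U_s(w^-)$. Since $\operatorname{mm}U_s(w)=0$, it follows that

$$\operatorname{mm}U_s(z)^-\ge\lambda\alpha'/2. \tag{7}$$

Apply the same entrywise argument to $1-w$ and the reward rates $1-r_i/\tau$. It yields $w^+$ with $w\le w^+\le w+3\alpha'$ such that $z_s-w^+_s=\max_{s'}(z_{s'}-w^+_{s'})\ge0$ implies

$$\operatorname{mm}U_s(z)^+\le-\lambda\alpha'/2. \tag{8}$$

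The entries of $w^\pm/g$ are $(J,K)$-sparse, with $K$ and $\log J$ polynomial.

Suppose we have a sign test that returns $1$ under Eq. (7) and $-1$ under Eq. (8). Use it as the oracle in Proposition III.3, with queries scaled by $g$. Then $(1,w^-/g)$ and $(-1,w^+/g)$ are consistent, so we obtain a vector between $w^-$ and $w^+$. Clip it to $[0,1]^n$ and round to multiples of $\alpha'$. The result is within $5\alpha'\le\alpha$ of $v_i$.

*Step 3: the sign test.* Multiply $U=U_s(z)$ by $1/(\lambda g)$ and by a common denominator of the input. Its entries become sparse integers, and the margins in Eqs. (7) and (8) become at least $1$.

If $k=1$, then $U$ is a matrix. For matrices of any size, [9, Lemma 5.1] computes in polynomial time a sign that is $1$ when $\operatorname{mm}U^-\ge1$ and $-1$ when $\operatorname{mm}U^+\le-1$.

If $k\ge2$, the dimensions of $U$ are fixed. By binary search with sparse comparisons, write each entry in floating point with relative error at most $\rho/4$. Signs are unaffected by rescaling a mixed action, so we let each $x_j$, $j\ne i$, be any nonzero nonnegative vector. Restrict its nonzero entries to have a mantissa in $[1,2)$ with $O(\log(d/\rho))$ bits and an arbitrary integer exponent. Any $x_{-i}$ can be rounded to this form while changing each product $x_{-i}(a_{-i})$ by a relative amount at most $\rho/8$.

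For each $a_i$, form the sum over $a_{-i}$ of the weights times the rounded entries. Each nonzero term has a mantissa of absolute value in $[1,2^d)$, and its exponent is an affine function of the unknown exponents. Discard the terms whose exponent is more than $E=\lceil\log_2(8q2^d/\rho)\rceil$ below the largest. The remaining sum $S(a_i)$ satisfies

$$\Big|S(a_i)-\sum_{a_{-i}}x_{-i}(a_{-i})U(a)\Big|\le\frac\rho2\sum_{a_{-i}}x_{-i}(a_{-i})|U(a)|. \tag{9}$$

Return $-1$ exactly when some choice of weights makes $S(a_i)\le0$ for all $a_i$. By Eq. (9), this is impossible if $\operatorname{mm}U^->0$. If $\operatorname{mm}U^+<0$, rounding a minimizer gives such a choice. The test is therefore correct.

To carry it out, enumerate the supports and mantissas. For each $a_i$, also enumerate the leading term and the exponent gaps of the other terms, recording a gap above $E$ only as large. There are polynomially many such patterns, and each determines the signs of all $S(a_i)$. Whether a pattern is realizable is an integer linear program in at most $dq$ exponents, which is solvable in polynomial time [21]. □

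### Proof of Lemma VI.6

Let $\sigma$ witness $u\in\mathcal E_{2\delta}$, and put $w_t=\mathbb E_\sigma[\underline g\mid h_t]$.

*Step 1: an exact promise process.* For an attacker $i$, let $B_i(h)$ be the supremum of the expectation of $\overline g_i$ over his continuation policies after $h$, against $\sigma_{-i}$. Then

$$B_i(h_t)\ge v_i(s_t),\qquad B_i(h_t)\ge\mathbb E_\sigma[\overline g_i\mid h_t],\qquad B_i(h_t)\ge\mathbb E[B_i(h_{t+1})\mid h_t,a_i] \tag{10}$$

for every $a_i\in\mathcal A_i(s_t)$. Define

$$D_{i,t}=B_i(h_{t+1})-\mathbb E[B_i(h_{t+1})\mid h_t,a_{i,t}],\qquad c_{i,t}=B_i(h_0)+\sum_{t'<t}D_{i,t'}.$$

For the defender, let $c_{0,t}=w_{0,t}$ and let $D_{0,t}$ be its increment. Then $(\sigma(h_t),D_t)$ is a move with $\|D_t\|\le1$. The initial vector $c_0$ is within $2\delta$ of $u$.

By Eq. (10) and induction, $c_{i,t}\ge B_i(h_t)$ for attackers. Hence $c_{i,t}-w_{i,t}$ is a nonnegative martingale whose initial value is at most $4\delta$. The maximal inequality gives

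$$\Pr\big[\sup_t\|c_t-w_t\|>\alpha\big]\le4d\delta/\alpha\le\eta. \tag{11}$$

*Step 2: rounding.* At each history, write $x=\sigma(h_t)$ and $D=D_t$. Round each $x_j$ independently to a grid distribution $\tilde x_j$, without bias and with error at most $\gamma$ in each entry. This can be done by rounding its cumulative sums with a common uniform offset. Draw the actions from $\tilde x$. The law of the play is unchanged.

On the outcomes possible under $\tilde x$, let $D'=\Pi_{\tilde x}D$. Round the entries of $D'$ toward zero into $\mathbb F$ to obtain $W$, and put $\Delta=\Pi_{\tilde x}W$. Use the move $(\tilde x,\Delta)$, starting from $b_0=c_0$.

We bound $\xi=D-D'$. For an attacker $i$, let $\bar D_i(a)$ be the mean of $D_i$ over $s'$. Since $\mathbb E_x[D_i|a_i]=0$,

$$\xi_i(a_i)=\sum_{a_{-i}}\big(\tilde x_{-i}(a_{-i})-x_{-i}(a_{-i})\big)\bar D_i(a).$$

Each random weight $X=\tilde x_{-i}(a_{-i})$ is nonnegative and within $d\gamma$ of its mean $x_{-i}(a_{-i})$. Thus $\operatorname{Var}X=\mathbb E[X(X-\mathbb EX)]\le d\gamma\,\mathbb EX$. The sum has at most $q$ terms, and $a_i$ is independent of $\tilde x_{-i}$. By Cauchy–Schwarz,

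$$|\xi_i|\le qd\gamma,\qquad\mathbb E\xi_i^2\le qd\gamma\,\mathbb ED_i^2.$$

The same argument applies to the defender, with the sum taken over full profiles.

Also $\Delta-D'=\Pi_{\tilde x}(W-D')$ is orthogonal to $\xi$, and its maximum norm is at most $2\gamma\|D'\|$. It follows that the move is rounded and that

$$\|\Delta-D\|\le\alpha,\qquad\mathbb E(\Delta_i-D_i)^2\le2qd\gamma\,\mathbb ED_i^2. \tag{12}$$

Both $\Delta$ and $D$ have mean zero given the past, so $b_t-c_t$ is a martingale. Let $\theta_1$ be the first time at which $\|c_t-w_t\|>\alpha$ or $\|b_t-c_t\|>\alpha$. Up to and including $\theta_1$, we have $c_{i,t}\in[0,2+\alpha]$. Hence $\mathbb E\sum_{t<\theta_1}D_{i,t}^2\le5$. By Eqs. (11) and (12) and Doob's inequality,

$$\Pr[\theta_1<\infty]\le\eta+10qd^2\gamma/\alpha^2\le2\eta.$$

For $t<\theta_1$, we have $b_t\in[-2\alpha,1+2\alpha]^d$. By Eqs. (10) and (12), every attacker satisfies

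$$\ell_i(s_t,\tilde x)\le B_i(h_t)+2\alpha\le b_{i,t}+3\alpha,\qquad\hat v_i(s')\le c_{i,t}+D_i+\alpha\le b_{i,t}+\Delta_i+3\alpha.$$

These moves are therefore $3\alpha$-admissible.

*Step 3: reaching a terminal pair.* The following statements hold almost surely on $\{\theta_1=\infty\}$. By Lévy's theorem, $w_t\to\underline g$. For each attacker,

$$\overline g_i=\lim_t\mathbb E[\overline g_i|h_t]\le\liminf_tc_{i,t}\le\underline g_i+\alpha.$$

The pairs $(s_t,\tilde x_t)$ used infinitely often form an end component $C$. Choose a subsequence of times along which the empirical frequencies converge and the defender's reward ratio tends to $\underline g_0$. The limit is a circulation on $C$. By the strong law for martingales, its rate lies between $\underline g$ and $\overline g$, and its defender coordinate is $\underline g_0$. Its rate is thus within $\alpha$ of $\underline g$.

For all large $t$, the state $s_t$ lies in $C$ and $\|b_t-\underline g\|\le5\alpha/2$. Every pair of $C$ is used at some large time $t'$, so it satisfies $\ell_i\le b_{i,t'}+3\alpha\le b_{i,t}+8\alpha$. Therefore $(s_t,b_t)$ is eventually $8\alpha$-terminal.

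Stop at $\theta_1$ or at the first $8\alpha$-terminal pair, whichever comes first. This time is almost surely finite. Truncate it at a constant large enough to lose probability at most $\eta$, and call the result $\theta$. Finally, $b_t$ is a martingale and $\|b_\theta-b_0\|\le3$, which gives the variance bound. □

### Proof of Lemma VI.7

We have no quantitative bound on $\theta$. We first replace the process by a measure of total mass at most $T$ that has almost the same effect on test functions. Call $\sum\mu\,\mathcal L\varphi$ the *flux* of a measure $\mu$ on triples $(s,b,m)$.

*Step 1: classifying steps.* Divide the times $t<\theta$ into *epochs*. The *anchor* $\bar b$ of an epoch is its first promise, and a new epoch starts when $\|b_t-\bar b\|>\alpha$. By orthogonality of martingale increments, the expected number of epochs is at most $1+9d/\alpha^2\le10d/\kappa^2$. Every pair $(s_t,x_t)$ used in an epoch belongs to $\mathcal M(\bar b,4\alpha)$.

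Call a step *quiet* if its pair lies in an end component of that MDP and $\|\Delta_t\|<\kappa$. Call it *loud* otherwise. A step with $\|\Delta_t\|\ge\kappa$ has conditional variance at least $p_0\kappa^2$. Together with Lemma III.1, this bounds the expected number of loud steps by $19dH/\kappa^2$. Put the expected occupation measure of the loud steps into $\mu$.

*Step 2: compressing quiet steps.* A *run* is a maximal interval $[t_1,t_2)$ of quiet steps in one epoch. The expected number of runs is at most $29dH/\kappa^2$. The states $s_{t_1},\dots,s_{t_2}$ of a run lie in one maximal end component $C$. Writing $\bar s=s_{t_1}$, we have

$$\varphi(s_{t_2},b_{t_2})-\varphi(s_{t_1},b_{t_1})=\sum_{t=t_1}^{t_2-1}\big[\varphi(\bar s,b_{t+1})-\varphi(\bar s,b_t)\big]+\big[\varphi(s_{t_2},b_{t_2})-\varphi(\bar s,b_{t_2})\big]. \tag{13}$$

A *trip* from $s$ to $s'$ at promise $b$ travels inside $C$ with zero increments. Its occupation measure has flux $\varphi(s',b)-\varphi(s,b)$, and it can be chosen with mass at most $H$. Represent the last bracket of Eq. (13) by one trip.

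Next consider a step of the run with $\Delta=\Delta_t\ne0$. Choose a power of two $R\ge2$ such that $\kappa\le R\|\Delta\|<2\kappa$. Since $\mathbb E\Delta=0$, the two expressions

$$\mathbb E\varphi(\bar s,b_t+\Delta)-\varphi(\bar s,b_t)\qquad\text{and}\qquad R^{-2}\big[\mathbb E\varphi(\bar s,b_t+R\Delta)-\varphi(\bar s,b_t)\big] \tag{14}$$

have the same Taylor terms through second order. Using $|e^{\mathrm iy}-1-\mathrm iy+y^2/2|\le|y|^3/6$, they differ by at most

$$\frac{1+R}6(dN)^3\|\Delta\|\,\mathbb E|\Delta|^2\le(dN)^3\kappa\,\mathbb E|\Delta|^2.$$

The second expression in Eq. (14) is the flux of the following excursion, given weight $R^{-2}$. Take a trip from $\bar s$ to $s_t$, make the rounded move $(x_t,R\Delta)$, and take a trip back to $\bar s$. Its weighted mass is at most

$$(2H+1)R^{-2}\le3H\,\mathbb E|\Delta|^2/(p_0\kappa^2).$$

Add all these trips and excursions to $\mu$, weighted by the probabilities of their histories. The total mass is at most $(19+29+27)dH^2/\kappa^2\le T$. The flux differs from $\mathbb E\varphi(s_\theta,b_\theta)-\varphi(s_0,b_0)$ by at most $9d(dN)^3\kappa\le\zeta/4$.

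Every new move stays in $C$, and its promises before and after the step are within $2\alpha$ of the anchor. Every state $s$ of $C$ has a pair with $\hat v_i(s)\le\ell_i(s,x)\le\bar b_i+4\alpha$. The new moves are therefore $6\alpha$-admissible.

Now set to zero all entries of the arrays $W$ that have absolute value below $\kappa'$. Each increment changes by at most $2\kappa'$, so the flux changes by at most $2dN\kappa'T\le\zeta/4$. All moves now belong to the catalog and are $7\alpha$-admissible. Let $\nu$ be the law of $(s_\theta,b_\theta)$, and let $\iota$ be the point mass at $b_0$. Then $|\mathcal R(\varphi)|\le\zeta/2$ for all test functions.

*Step 3: moving to $G$.* In all three measures, replace each promise $b$ by $z\sim K_G(\cdot|b)$, keeping the state and the move. By Lemma VI.4, this multiplies $\mathcal R(\varphi)$ by $c_\omega\le1$.

Delete the mass displaced by more than $\alpha$. By Eq. (3), this changes $\mathcal R(\varphi)$ by at most $(2T+2)e_N\le\zeta/4$. The remaining weights are variables of $\mathrm{LP}(u)$, and the $9\alpha$-terminal mass is at least $1-3\eta-e_N\ge1-4\eta$. The remaining tolerance $\zeta/4$ covers the rounding of the coefficients. □

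### Proof of Lemma VI.8

A feasible solution satisfies $|\mathcal R(\varphi)|\le2\zeta$ with the exact coefficients. Spread it over $\Lambda$ by setting

$$\bar\mu(s,b,m)=\sum_z\mu(s,z,m)K_\Lambda(b|z),$$

and define $\bar\nu$ and $\bar\iota$ in the same way. Let $\mathrm{out}(s,b)=\bar\nu(s,b)+\sum_m\bar\mu(s,b,m)$. Let $\mathrm{in}(s,b)$ be the mass that the moves in $\bar\mu$ send to $(s,b)$. Define the imbalance

$$I(s,b)=\mathrm{in}(s,b)+\mathbf 1\{s=s_0\}\bar\iota(b)-\mathrm{out}(s,b).$$

Since $K_\Lambda(b-\Delta|z)=K_\Lambda(b|z+\Delta)$, each $I(s,\cdot)$ is a linear combination of translates of the kernel. It therefore contains only frequencies with $\|\omega\|\le N$. For these, $\sum_bI(s,b)\chi_\omega(b)=c_\omega\mathcal R(\varphi)$, where $\varphi$ is the test function for $s$ and $\omega$. Fourier inversion gives

$$\sum_{s,b}|I(s,b)|\le n(2N+1)^d\cdot2\zeta=\eta. \tag{15}$$

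Consider the following randomized rule.

- Draw $b_0$ from $\bar\iota$. Abort on the missing mass, or if $\|b_0-u\|>3\alpha$.
- At $(s,b)$, select $m$ with probability $\bar\mu(s,b,m)/\mathrm{out}(s,b)$, and settle with the remaining probability.
- Abort instead if $\mathrm{out}(s,b)=0$, if the selected move is not $10\alpha$-admissible, or if the rule would settle at a pair that is not $10\alpha$-terminal.

Put $\beta=\eta/T$. Assign the score $(1-\beta)^t$ to settling after $t$ moves, and the score zero to never settling. Let $V(s,b)\in[0,1]$ be the expected score from $(s,b)$. Then

$$\mathrm{out}(s,b)V(s,b)=\bar\nu(s,b)\mathbf 1\{\text{terminal}\}+(1-\beta)\sum_{m\text{ admissible}}\bar\mu(s,b,m)\,\mathbb EV(s',b+\Delta),$$

with slack $10\alpha$ in both conditions. By Lemma VI.4, the inadmissible mass of $\bar\mu$ is at most $Te_N$, and the terminal mass of $\bar\nu$ is at least $1-4\eta-e_N$. Summing over $(s,b)$ gives

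$$\langle\mathrm{out},V\rangle\ge1-4\eta-e_N+\langle\mathrm{in},V\rangle-\beta T-Te_N.$$

By Eq. (15), $\sum_b\bar\iota(b)V(s_0,b)\ge1-6\eta-(T+1)e_N$. Rejecting distant initial promises loses at most $e_N$, and $(T+2)e_N\le\eta$. Since $(1-\beta)^{T'}\le\eta$, the rule settles by time $T'$ with probability at least $1-8\eta$. Make it abort otherwise.

The rule can be driven by a sequence of random numbers that is independent of the randomness generating the outcomes. Some fixed value of this sequence does at least as well as the average, and it defines a plan. □

### Proof of Lemma VI.9

The players follow the plan until an *alarm* occurs. Each alarm blames one *agent*, where the agents are the players $0,\dots,k$ and chance. We treat the next state as the choice of chance, and order the choices within a step as $0,\dots,k$, chance.

If attacker $i$ is blamed at state $s$, the other players switch to policies that hold him to $v_i(s)+\alpha$. All other behavior after an alarm is fixed arbitrarily, using pure actions. There are three kinds of alarm.

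*(a) Leaving the support.* A player who takes an action of prescribed probability zero is blamed at once. This alarm takes precedence over the others.

*(b) Abortion.* Let $f=\eta+\Pr[\text{abort}\mid\cdot\,]$, computed under obedience and updated after each agent's choice. Let $Q_j$ be the product of the ratios $f_{\text{after}}/f_{\text{before}}$ over the choices of agent $j$. Initially $f\le9\eta$, and at abortion $f\ge1$. The product of all $Q_j$ telescopes, so at abortion some agent has

$$Q_j\ge(9\eta)^{-1/(d+1)}.$$

Blame the first such agent.

If agent $j$ obeys, its choice has the prescribed law given the history and the earlier choices in that step. Thus $Q_j$, stopped when anyone leaves the support, is a nonnegative martingale starting at $1$, whatever a deviator does. By the maximal inequality, under a unilateral deviation this alarm blames an obedient agent with probability at most $d(9\eta)^{1/(d+1)}=\alpha$.

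*(c) Wrong frequencies after settling.* Suppose the plan settles at $(s,b)$, with end component $C$ as in Definition VI.3. Take a rational circulation for that definition and add a small multiple of a rational circulation of full support. After scaling, we obtain an integer circulation $y$, positive on $C$, with rate within $11\alpha$ of $b$.

On successive visits to a state $s'$ of $C$, the players cycle through a list in which each grid profile $x$ occurs $y(s',x)$ times. The promise remains $b$. These moves have zero increments and are $10\alpha$-admissible.

For each pair in $C$, each outcome and each agent $j$, keep a sum $Z_t$ over the first $t$ steps after settling. A step contributes if it uses that pair and the agents before $j$ choose as in that outcome. Its contribution is the indicator that $j$ also chooses as in that outcome, minus the prescribed probability of doing so. Blame $j$ if $|Z_t|>K_0+t^{2/3}$.

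For an obedient agent, $Z_t$ is a martingale with increments bounded by $1$. By Azuma's inequality, we can choose $K_0$ so that the probability of ever blaming an obedient agent in this way is at most $\eta$.

If no alarm occurs, all these sums are $o(t)$. By induction over the agents, the outcome counts at each pair then match their prescribed proportions up to $o(t)$. Every limit point of the pair frequencies is therefore a circulation that has the same proportions as $y$ at each state. These proportions define an irreducible chain, so the limit point is proportional to $y$. Hence $\underline g=\overline g$ equals the rate of $y$.

*Deviations.* Let attacker $i$ use any policy. Freeze his promise at the alarm, using its value before the offending step in case (a). Since $\mathbb E_x[\Delta_i|a_i]=0$ on the support, this promise is a bounded martingale. Let $b_{i,\infty}$ be its limit. By admissibility, $b_{i,\infty}\ge-10\alpha$.

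- If there is no alarm, then $\overline g_i\le b_{i,\infty}+11\alpha$.
- If he leaves the support, his expected payoff, given the history and his action, is at most $\ell_i(s,x)+2\alpha\le b_{i,\infty}+12\alpha$.
- If he is blamed under (b) or (c) at state $s$, his expected payoff is at most $\hat v_i(s)+2\alpha\le b_{i,\infty}+12\alpha$, by admissibility of the last move.
- Another agent is blamed with probability at most $\alpha+\eta$.

Consequently,

$$\mathbb E[\overline g_i]\le b_{i,0}+12\alpha+\alpha+\eta\le u_i+17\alpha\le u_i+\varepsilon.$$

*Obedience.* The whole promise vector is a bounded martingale, and an alarm has probability at most $9\eta$. Without an alarm, $\|\underline g-b_\infty\|\le11\alpha$. With an alarm, this distance is at most $4$. Thus $\|\mathbb E[\underline g]-u\|\le14\alpha+36\eta\le\varepsilon$. □

### Proof of Theorem VI.5, part 2)

When the only attacker is prescribed pure actions, every deviation triggers alarm (a). The blame rule in (b) and the tests in (c) can then be omitted. Indeed, any event on which he has so far obeyed is at most as likely under a deviation as under obedience. Under obedience, the frequencies after settling are correct almost surely.

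The estimates in the proof of Lemma VI.9 now show that a plan with abortion probability at most $\alpha$ suffices. Deviations yield at most $u_1+16\alpha$, and obedient payoffs are within $18\alpha$ of $u$.

It remains to find such a plan with a short description. The randomized rule in the proof of Lemma VI.8 stores only $(s,b,t)$, which takes polynomially many bits. Its probabilities are ratios of polynomially long sums of nonnegative kernel values. Each of its choices can therefore be sampled in polynomial time from a block of $B$ random bits, with $B$ polynomial and with total variation error at most $\eta/(T'+1)$.

Fix the random numbers that generate the outcomes. Whether the rule aborts is then decided by a read-once branching program of width $w=n|\Lambda|+2$ on $T'+1$ blocks. Nisan's generator [19] fools every such program with error at most $\eta$. Its seed has length $O((B+\log(wT'/\eta))\log T')$, and each block can be computed from the seed and its index in polynomial time.

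Averaging over the outcomes, the abortion probability for a random seed has mean at most $10\eta$. By Markov's inequality, it exceeds $\alpha$ for at most a fraction $10\eta/\alpha\le\varepsilon$ of the seeds. Draw one seed and include it in the public program. This defines a plan, so the attacker's knowledge of the seed does not affect the bounds above.

After settling, the program finds $y$ by linear programming and implements the cyclic lists with one counter of polynomial length per state. □
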